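\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\epsilon}

\title{An approximation theorem for values of zero-sum stochastic games and applications to distinct limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the values $v_n$ and $v_\lambda$ of a zero-sum stochastic game with payoffs in $[0,1]$, at one fixed initial state. We prove that they can always be approximated, uniformly in $n$ and $\lambda$, by those of a game with compact action sets and finitely many states, the number of states depending only on the accuracy. Finite games in which the state is never observed do not have this property, but they approximate, for long horizons, all consistent log-periodic behaviors. As an application, we determine all the pairs $(x,y)=(\lim v_n,\lim v_\lambda)$ that occur in finite hidden stochastic games. Apart from $(0,0)$ and $(1,1)$, they form the open region $x(1-x)^{(1-x)/x}<y<1-(1-x)x^{x/(1-x)}$. The supremum of the gap between the two limits is about $0.2823$, and it is not attained.
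\end{abstract}

\section*{Introduction}

In a zero-sum stochastic game (Shapley \cite{Sh}), the actions of two opponents determine at each stage $m$ a payoff $g_m$ and the law of the next state. Throughout this paper, payoffs lie in $[0,1]$. The two classical criteria are $n^{-1}\sum_{m\le n}g_m$ and $\sum_{m\ge1}\lambda(1-\lambda)^{m-1}g_m$, and the corresponding values are written $v_n$ and $v_\lambda$. We are mainly concerned with two classes of games with finitely many states. In \emph{compact games}, the state is observed and the action sets are compact. In \emph{hidden games}, the action sets are finite, and the players see the actions and a public signal instead of the state. A hidden game without signals is called \emph{blind}.

With finitely many actions and a finite, observed state, $v_n$ and $v_\lambda$ have a common limit (Bewley and Kohlberg \cite{BK}). They may diverge in compact games (Vigeral \cite{V}) and in hidden games (Ziliotto \cite{Z1}); see also \cite{RZ,SV}. Ziliotto \cite{Z2}, extending a theorem of Lehrer and Sorin \cite{LS}, showed that if one of the two families converges uniformly in the initial state, then the other converges to the same limit. Further Tauberian theorems of this kind are due to Khlopin \cite{Kh} and Ziliotto \cite{Z3}.

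At a single initial state, what is known consists mostly of examples. With countably many states, the two limits may be different (see \cite{LS} and \cite[Chapter 1]{So}). Ziliotto \cite[Section 4]{Z2} obtained different limits in a hidden game and in a compact game; the gap certified by his proof is below $10^{-3}$. Vigeral \cite[Proposition 7]{V} showed that a compact game can follow a prescribed function of $\lambda$, if its amplitude and its derivative in $\ln\lambda$ are small enough. This leads to the following question. Which joint behaviors of $v_n$ and $v_\lambda$ are possible at one state, and which of them survive when the state space is finite?

Our first result answers this question for compact games, up to an arbitrarily small uniform error. There is an obvious constraint: a strategy of Player 1 that is optimal for one criterion can be played against a strategy of Player 2 that is optimal for another. We call the resulting condition \emph{consistency}, and we prove that the consistent families $(v_n,v_\lambda)$ are exactly the uniform limits of values of compact games. The same holds for other nonincreasing weights on the stages, provided each weight sequence lives on a single time scale, uniformly over the family. Blind games approximate, for long horizons, every consistent family that is periodic in the logarithm of the horizon. We also show that periodicity cannot simply be dropped for blind games.

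Our second result is exact. The pairs $(\lim v_n,\lim v_\lambda)$ are the same for hidden, blind and compact games: they are $(0,0)$, $(1,1)$, and the pairs $(x,y)$ with $0<x<1$ and
\[
x(1-x)^{(1-x)/x}<y<1-(1-x)x^{x/(1-x)}.
\]
For instance, if $v_n\to1/2$, the possible limits of $v_\lambda$ fill the open interval $(1/4,3/4)$. Games with countably many states reach the closure of this region and nothing more, so finiteness costs precisely the boundary. We also show that any two nonincreasing weight profiles that are not rescalings of each other yield different limits in some blind game.

Several ingredients come from earlier work. Actions that name a time scale appear in \cite{V}. Hidden states are used in \cite{Z1} to produce a geometric sequence of small probabilities. Letting a player choose between games, and truncating by a constant, is the method of \cite[Section 4]{Z2}. The passage from two criteria to all of them by maxima of minima follows the lattice proof of the Stone--Weierstrass theorem \cite{St}. The negative result rests on the coin theorem of Brody and Verbin \cite{BV} and Steinberger \cite{Ste}. The main new tool is a game with finitely many states in which the players force each other to read a prescribed payoff sequence at a speed matching the horizon.

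Section 1 states the approximation theorem, and Section 2 proves it. Section 3 applies it to limits of values. Section 4 gives a payoff sequence that no blind game approximates.

\section{Values at a fixed initial state}

A game has a state space $K$, action sets $I$ and $J$, a payoff function $g:K\times I\times J\to[0,1]$, a transition $q$, and an initial state $k_1$ known to both players. Moves are simultaneous, and past actions are observed. The game is \emph{compact} if $K$ is finite, $I$ and $J$ are compact metric, $g$ and $q$ are jointly continuous, and states are observed. It is \emph{hidden} if $K$, $I$ and $J$ are finite, $q$ draws the next state together with a public signal from a finite set, and the players observe nothing but actions and signals. It is \emph{blind} if it is hidden and has only one signal.

An \emph{evaluation} is a nonincreasing probability density $\theta$ on $(0,\infty)$. It is \emph{discrete} if it is constant on each interval $(m-1,m]$, $m\in\N^*$. Its \emph{dilates} are the evaluations $\theta_T(t):=\theta(t/T)/T$, $T>0$. A \emph{stream} is a measurable map $z:(0,\infty)\to[0,1]$, and $Z(t):=\int_0^tz$ is its primitive. The measure $\mu_\theta(dt):=-t\,d\theta(t)$ is a probability on $(0,\infty)$, and Fubini's theorem gives
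\begin{equation}\label{mix}
\langle\theta,z\rangle:=\int_0^\infty\theta(t)z(t)\,dt=\int\frac{Z(t)}{t}\,\mu_\theta(dt).
\end{equation}

A pair of strategies induces the stream $z$ equal to $\E(g_m)$ on $(m-1,m]$. We write $v_\theta$ for the value, at $k_1$, of the game with payoff $\langle\theta,z\rangle$. In compact and hidden games it exists, by the minmax theorem for finitely many stages and a truncation. Let $\chi:=1_{(0,1]}$ and $\psi(t):=e^{-t}$. Then $v_n=v_{\chi_n}$, and $v_\lambda=v_{\psi_T}$ when $1-\lambda=e^{-1/T}$. The value $v_\lambda$ also corresponds to the discrete evaluation $\lambda(1-\lambda)^{\lceil t\rceil-1}$.

\begin{definition}
Let $\Theta$ be a set of evaluations.
\begin{enumerate}[(i)]
\item $\Theta$ is \emph{tight} if each $\theta\in\Theta$ can be given a scale $T(\theta)>0$ with the following property: for all $\eps>0$ there is $R\ge1$ such that $\mu_\theta([T(\theta)/R,\,RT(\theta)])\ge1-\eps$ for all $\theta\in\Theta$.
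\item A function $V:\Theta\to[0,1]$ is \emph{consistent} if for all $\theta,\theta'\in\Theta$ there is a stream $z$ with $\langle\theta,z\rangle\ge V(\theta)$ and $\langle\theta',z\rangle\le V(\theta')$.
\end{enumerate}
\end{definition}

\begin{remark}
The dilates of finitely many evaluations form a tight set. So does the set $\Theta_0$ of all $n$-stage and discrete discounted evaluations, with scales $n$ and $1/\lambda$. Indeed, $\mu_\theta$ is the Dirac mass at $n$ in the first case. In the second, $\int t\,d\mu_\theta\le2/\lambda$ and $\int t^{-1}d\mu_\theta=\lambda$, and Markov's inequality applies.
\end{remark}

\begin{lemma}\label{cons}
In any game, $\theta\mapsto v_\theta$ is consistent on the set of evaluations for which the value exists. A pointwise limit of consistent functions is consistent.
\end{lemma}

\begin{proof}
Play an $\eps$-optimal strategy of Player 1 for $\theta$ against an $\eps$-optimal strategy of Player 2 for $\theta'$. The induced stream satisfies both inequalities up to $\eps$. The two assertions now follow from the weak$^*$ compactness of the set of streams in $L^\infty$.
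\end{proof}

The approximation theorem is a converse to this lemma.

\begin{theorem}\label{main}
Let $\Theta$ be tight, let $V:\Theta\to[0,1]$ be consistent, and let $\eps>0$.
\begin{enumerate}[(i)]
\item If all the evaluations in $\Theta$ are discrete, there is a compact game such that $|v_\theta-V(\theta)|\le\eps$ for all $\theta\in\Theta$. Its number of states is bounded in terms of $\Theta$ and $\eps$ only.
\item Assume that for some $a>1$ and all $\theta\in\Theta$, we have $\theta_a,\theta_{1/a}\in\Theta$ and $V(\theta_a)=V(\theta)$. Then there are $T_0>0$ and a blind game such that $|v_\theta-V(\theta)|\le\eps$ for all $\theta\in\Theta$ with $T(\theta)\ge T_0$. There is also a compact game with this property.
\end{enumerate}
\end{theorem}

Together with Lemma \ref{cons}, part (i) gives the following statement.

\begin{corollary}\label{dense}
A function $\Theta_0\to[0,1]$ is a uniform limit of value functions of compact games if and only if it is consistent. In particular, for every stochastic game with payoffs in $[0,1]$ whose values $v_n$ and $v_\lambda$ exist, and every $\eps>0$, there is a compact game whose values satisfy $|v'_n-v_n|\le\eps$ for all $n\in\N^*$ and $|v'_\lambda-v_\lambda|\le\eps$ for all $\lambda\in(0,1]$.
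\end{corollary}

\section{Proof of the approximation theorem}

We first describe the idea. Finitely many states can neither count up to the horizon nor remember it. We therefore ask both players, again and again, to announce its order of magnitude. While they agree, a pointer moves along a fixed word of zeros and ones at the announced speed, and the current letter is the payoff. When they disagree, the one who announced the shorter horizon receives his best payoff for a while, but runs a small risk of receiving his worst payoff forever. This risk is negligible if he told the truth, and it materializes almost at once if he understated the horizon. Steps 1 and 2 build and analyze this game. Step 3 reduces consistency to a statement about finitely many words, and Step 4 assembles the pieces.

\subsection*{Step 1. The clock game}

Let $N\ge2$ be an integer, and put $\delta:=1/N$ and $Q:=N^3$. A \emph{word} is a sequence $w=(w_i)_{i\ge0}$ in $\{0,1\}$ with $w_0=0$ and $w_i=0$ for $i\ge N$. For $\ell>0$, let
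\[
W_\ell(t):=\int_0^tw_{\lfloor r/\ell\rfloor}\,dr .
\]
This function is nondecreasing and $1$-Lipschitz, and it vanishes on $[0,\ell]$.

The clock game depends on a word $w$, real numbers $B\ge\delta^{-8}$ and $\ell_1\ge2\delta^{-3}$, and a nonempty set $S\subset\N^*$. Put $\ell_c:=\ell_1B^{c-1}$ for $c\in\N^*$. There are two absorbing states $0^*$ and $1^*$, with payoffs $0$ and $1$. Before absorption, the position consists of a \emph{pointer} $i\in\N$ and a \emph{register} $b\in\{0,1\}$, both initially $0$, and the stage payoff is $b$.

The play is divided into \emph{rounds}. In a round, Player 1 announces $c_1\in S\cup\{\infty\}$ and Player 2 announces $c_2\in\N^*\cup\{\infty\}$. Suppose that $d:=\min(c_1,c_2)$ is finite. The round lasts $L$ stages, where $L=1$ in the compact version of the game and $L=d$ in the blind version. It has a \emph{label} $u$, and at its end an event may occur, according to the following table.
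\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
announcements & label $u$ & event & probability\\ \hline
$c_1=c_2$ & $w_{\lfloor i/Q\rfloor}$ & $i$ increases by $1$ & $LQ/\ell_d$\\
$c_1<c_2$ & $1$ & absorption in $0^*$ & $L\delta^2/\ell_d$\\
$c_1>c_2$ & $0$ & absorption in $1^*$ & $L\delta^{-2}/\ell_{d+1}$
\end{tabular}
\end{center}
Independently, at the end of the round, $b$ is replaced by $u$ with probability $L/d$. Freezing the pointer at $NQ$ changes no payoff, so finitely many positions suffice. In the analysis we let the pointer run.

\emph{The compact version.} The actions are the announcements, and $\N^*\cup\{\infty\}$ has its usual compact topology. If both players announce $\infty$, the round lasts one stage and the position does not change. The transition is locally constant away from $(\infty,\infty)$. It is continuous at $(\infty,\infty)$, because the probability of any change tends to $0$ as $d\to\infty$. This is therefore a compact game.

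\emph{The blind version.} It is defined when $S=\N^*$. Each player has two actions, Wait and Stop, and a round ends with the first stage at which someone plays Stop. Announcing $c$ means planning to stop at the $c$-th stage of the round. The actions at the last stage determine the row of the table.

It remains to produce the last column with finitely many states. At each stage, including the last one, the transition tosses a hidden coin that shows tails with probability $1-1/B$. The state records whether there have been zero, one or more tails in the current round. The probability of exactly one tail in $d$ tosses is $(1-1/B)\,d\,\ell_1/\ell_d$. In that case, and only in that case, the event is triggered with probability $\pi/(1-1/B)$, where $\pi\le1/2$ is the entry of the table for $d=L=1$. The event thus has probability $\pi d\ell_1/\ell_d$, as required. The players observe only actions, so their decisions are independent of the coins.

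\subsection*{Step 2. What constant announcements guarantee}

Let $\cJ_1:=(0,\delta^3\ell_2]$, and $\cJ_c:=[\delta^{-3}\ell_{c-1},\,\delta^3\ell_{c+1}]$ for $c\ge2$.

\begin{proposition}\label{clock}
In either version of the clock game, the primitive $Z$ of the induced stream satisfies the following inequalities, whatever the strategy of the other player.
\begin{enumerate}[(i)]
\item If Player 1 always announces $c\in S$, then $Z(t)\ge W_{\ell_c}(t)-12\delta t$ for all $t\in[\delta\ell_c,\ell_c/\delta]$.
\item If Player 2 always announces $c\in\N^*$, then $Z(t)\le1_{c\in S}\,W_{\ell_c}(t)+12\delta t$ for all $t\in\cJ_c$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\ell:=\ell_c$, and note that $\ell_j\ge2\delta^{-3}j$ for all $j$. Hence $c\le\delta t$ in case (i), and also in case (ii) if $c\ge2$. In case (ii) with $c=1$ we may assume $t\ge1$, because the first payoff is $0$. So $c\le t$ in all cases.

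Every round has $L\le d\le c$. Call a round \emph{active} if it starts before time $t$ and before absorption. All the sums below run over active rounds. Their total length $\Lambda$ satisfies $\Lambda\le t+c\le2t$. Split it as $\Lambda=A+F+G$, according to whether $c_1=c_2$, $c_1<c_2$ or $c_1>c_2$, and put
\[
Y:=\sum Lb,\qquad C:=\sum_{c_1=c_2}Lu .
\]
Thus $Y$ is the payoff collected in active rounds, and $\sum Lu=C+F$. Conditional expectations are taken given the announcements of the current round and everything that precedes the round.

\emph{Early rounds.} Call a round \emph{early} if $d<c$, and let $\phi:=cL/d\ge L$. We claim that
\begin{equation}\label{early}
\E\sum_{\text{early}}\phi\le2\delta t .
\end{equation}
We may assume $c\ge2$. Let $D:=\delta^2\ell_c$ in case (i) and $D:=\delta^{-2}\ell_{c-1}$ in case (ii), so that $D\le\delta t$. In an early round, the other player has made the smaller announcement, and the probability of absorption is $LB^{c-1-d}/D$. Since $c/d\le2^{c-d}$ and $B\ge2$, this is at least $\phi/(2D)$. Absorption happens at most once, and (\ref{early}) follows.

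\emph{The register.} Let us also update $b$ in the round in which absorption occurs. The increment of $cb$ over a round has conditional expectation $\phi(u-b)$. As $b$ starts at $0$, we get $0\le\E\sum\phi(u-b)\le c$. Moreover, $\phi=L$ in rounds that are not early. By (\ref{early}),
\begin{equation}\label{reg}
-2\delta t\le\E(C+F-Y)\le c+2\delta t .
\end{equation}

\emph{The pointer.} We claim that
\begin{equation}\label{ptr}
\E|C-W_\ell(A)|\le4\delta t .
\end{equation}
In a round with $c_1=c_2$ we have $d=c$, so the increment $\xi\in\{0,1\}$ of the pointer has conditional mean $LQ/\ell$. If $i^*$ is the pointer after the last active round, then
\[
\frac{\ell i^*}{Q}-A=\sum_{c_1=c_2}\Big(\frac{\ell\xi}{Q}-L\Big),\qquad
W_\ell\Big(\frac{\ell i^*}{Q}\Big)-C=\sum_{c_1=c_2}u\Big(\frac{\ell\xi}{Q}-L\Big).
\]
Both are sums of martingale differences with conditional variances at most $L\ell/Q$, so their second moments are at most $2t\ell\delta^3$. If $2t\ge\delta\ell$, this is at most $(2\delta t)^2$, and (\ref{ptr}) follows because $W_\ell$ is $1$-Lipschitz. If $2t<\delta\ell$, then $W_\ell(A)=0$, and $C=0$ unless $i^*\ge Q$. This event has probability at most $\E(i^*)/Q=\E(A)/\ell\le\delta$. Since $C\le2t$, (\ref{ptr}) holds again.

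\emph{Proof of (i).} Rounds with $c_1>c_2$ are early, so $\E(G)\le2\delta t$. Rounds with $c_1<c_2$ have $d=c$, so the probability that an active round leads to $0^*$ is at most $2t\delta^2/\ell\le2\delta$. Let $H:=\max(t-\Lambda,0)$. Outside that event, the payoff accumulated up to time $t$ is at least $Y+H-c$, a quantity which never exceeds $t$. By (\ref{reg}) and (\ref{ptr}),
\[
Z(t)\ge\E(Y+H)-c-2\delta t\ge\E\big(W_\ell(A)+F+H\big)-2c-8\delta t .
\]
Since $A+F+G+H\ge t$, we have $W_\ell(A)+F+H\ge W_\ell(t)-G$. As $c\le\delta t$, this proves (i).

\emph{Proof of (ii).} Rounds with $c_1<c_2$ are early, so $\E(F)\le2\delta t$. Rounds with $c_1>c_2$ have $d=c$, so the probability that an active round leads to $1^*$ is at most $2t\delta^{-2}/\ell_{c+1}\le2\delta$. By (\ref{reg}),
\[
Z(t)\le\E(Y)+2\delta t\le\E(C)+6\delta t .
\]
If $c\notin S$, then $C=0$. Otherwise, (\ref{ptr}) gives $\E(C)\le W_\ell(t+c)+4\delta t$. Finally $W_\ell(t+c)\le W_\ell(t)+\delta t$: either $t+c\le\ell$ and the left-hand side is $0$, or $t>\ell-c\ge c/\delta$.
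\end{proof}

\subsection*{Step 3. From streams to words}

Let $\Theta$ and $V$ be as in Theorem \ref{main}, and set $a:=2$ in case (i). Fix $\eps\in(0,1/2)$. It is enough to obtain the accuracy $16\eps$. Take $R$ from the definition of tightness, and let
\[
\cJ(\theta):=[T(\theta)/R,\,RT(\theta)],\qquad N:=\lceil aR^2/\eps\rceil .
\]
Then $\delta=1/N\le\min(\eps,1/R)$. Let $\ell(\theta)$ be the largest number of the form $a^j$, $j\in\mathbb{Z}$, that is at most $\eps T(\theta)/R$. We have
\begin{equation}\label{window}
\mu_\theta(\cJ(\theta))\ge1-\eps,\qquad \cJ(\theta)\subset[\ell(\theta)/\eps,\,N\ell(\theta)] .
\end{equation}
For a word $w$, put $\gamma_\theta(w,\ell):=\int t^{-1}W_\ell(t)\,\mu_\theta(dt)$. A set $M$ of words is \emph{safe at $\ell$} if for every $\theta'\in\Theta$ there is $w\in M$ with $\gamma_{\theta'}(w,\ell)\le V(\theta')$.

\begin{lemma}\label{safe}
For every $\theta\in\Theta$, the set $M(\theta):=\{w:\gamma_\theta(w,\ell(\theta))\ge V(\theta)-3\eps\}$ is safe at $\ell(\theta)$.
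\end{lemma}

\begin{proof}
Let $\ell:=\ell(\theta)$ and $\theta'\in\Theta$, and let $z$ be the stream given by consistency. Define a word by
\[
w_i:=\lfloor Z(i\ell)/\ell\rfloor-\lfloor Z((i-1)\ell)/\ell\rfloor\in\{0,1\},\qquad1\le i<N .
\]
For $0\le i<N$ we have $W_\ell((i+1)\ell)=\ell\lfloor Z(i\ell)/\ell\rfloor$. Hence, for $t\in[i\ell,(i+1)\ell]$,
\[
Z(t)-2\ell\le Z(i\ell)-\ell-\big((i+1)\ell-t\big)\le W_\ell(t)\le Z(i\ell)\le Z(t).
\]
Since $W_\ell$ is constant after $N\ell$, we have $W_\ell\le Z$ everywhere, and (\ref{mix}) gives $\gamma_{\theta'}(w,\ell)\le V(\theta')$. By (\ref{window}), $W_\ell(t)\ge Z(t)-2\eps t$ on $\cJ(\theta)$. Therefore $\gamma_\theta(w,\ell)\ge\langle\theta,z\rangle-3\eps$, and $w\in M(\theta)$.
\end{proof}

\subsection*{Step 4. The final game}

\begin{lemma}\label{lattice}
Given two compact games, there is a compact game whose value is $\max(v^1_\theta,v^2_\theta)$ for all $\theta$, and one whose value is $\min(v^1_\theta,v^2_\theta)$ for all $\theta$. The same holds for blind games.
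\end{lemma}

\begin{proof}
Take the disjoint union of the two state spaces, add a new initial state, and use the action sets $\{1,2\}\times I^1\times I^2$ and $J^1\times J^2$. In the states of game $e\in\{1,2\}$, only the coordinates in $I^e\times J^e$ matter. In the new state, the first coordinate $e$ of Player 1 selects a game, and the payoff and transition are those of the initial state of game $e$. No stage is lost.

Player 1 guarantees the maximum by selecting the better game. Player 2 guarantees it by drawing the first moves of his two optimal strategies independently, and then following the relevant one. The minimum is symmetric.
\end{proof}

Choose an integer $p$ such that $B:=a^p\ge\delta^{-8}$. Let $\mathcal L$ be the set of the $p$ smallest powers of $a$ that are at least $2\delta^{-3}$. Every power of $a$ that is at least $2\delta^{-3}$ can be written $\ell_c=\ell_1B^{c-1}$, with $\ell_1\in\mathcal L$ and $c\in\N^*$. For a set $M$ of words and $\ell_1\in\mathcal L$, let
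\[
S:=\{c\in\N^*: M\text{ is safe at }\ell_c\}.
\]
If $S\ne\emptyset$, let $\Gamma(M,\ell_1)$ be the minimum, over $w\in M$, of the clock games with parameters $(w,B,\ell_1,S)$. Let $\Gamma$ be the maximum of these finitely many games and of the game with constant payoff $0$.

\emph{Upper bound.} Fix $\theta\in\Theta$ and one of the games $\Gamma(M,\ell_1)$. Let $c\ge1$ be the smallest integer such that $RT(\theta)\le\delta^3\ell_{c+1}$. If $c\ge2$, then
\[
T(\theta)/R\ge\delta^2RT(\theta)>\delta^5\ell_c\ge\delta^{-3}\ell_{c-1}.
\]
So $\cJ(\theta)\subset\cJ_c$ in all cases. By Proposition \ref{clock} (ii) and (\ref{mix}), the clock game with word $w$ has value at most $1_{c\in S}\,\gamma_\theta(w,\ell_c)+13\eps$. If $c\in S$, some $w\in M$ satisfies $\gamma_\theta(w,\ell_c)\le V(\theta)$. Thus, whether or not $c\in S$, the value of $\Gamma(M,\ell_1)$ is at most $V(\theta)+13\eps$. The same bound follows for $\Gamma$.

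\emph{Lower bound.} Suppose that $\ell(\theta)\ge2\delta^{-3}$, which holds if $T(\theta)\ge T_0:=2\delta^{-3}aR/\eps$. Write $\ell(\theta)=\ell_c$ with $\ell_1\in\mathcal L$, and take $M=M(\theta)$. By Lemma \ref{safe}, $c\in S$. By (\ref{window}), $\cJ(\theta)\subset[\delta\ell_c,\ell_c/\delta]$. Proposition \ref{clock} (i) shows that, for each $w\in M$, the clock game has value at least $\gamma_\theta(w,\ell_c)-13\eps\ge V(\theta)-16\eps$. Hence the value of $\Gamma$ is at least $V(\theta)-16\eps$.

\emph{Proof of Theorem \ref{main} (ii).} We have $\gamma_{\theta_a}(w,a\ell)=\gamma_\theta(w,\ell)$. Under the invariance assumption, safety at $a^j$ therefore does not depend on $j$. Every nonempty $S$ is then equal to $\N^*$, and either version of the clock game can be used.

\emph{Proof of Theorem \ref{main} (i).} We use the compact version. It remains to treat the evaluations with $\ell(\theta)<2\delta^{-3}$. Since $\mu_\theta$ is carried by $\N^*$, we have $RT(\theta)\ge1$, so $\ell(\theta)$ is one of the finitely many powers of $2$ in $(\eps/(2R^2),2\delta^{-3})$. For such an $\ell$ and a word $w$, consider the game whose payoff at stage $m$ is $W_\ell(m)-W_\ell(m-1)$, whatever the players do. These payoffs are eventually $0$, so finitely many states suffice. For discrete $\theta$, the value is $\gamma_\theta(w,\ell)$.

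For each such $\ell$ and each $M$ that is safe at $\ell$, include the minimum of these games over $w\in M$ in the maximum that defines $\Gamma$. Safety preserves the upper bound, and Lemma \ref{safe} gives the missing lower bound. The number of games involved and their numbers of states are bounded in terms of $\eps$ and $R$. \qed

\section{Applications to distinct limits}

\subsection{General evaluations}

For two evaluations $\rho,\rho'$ and $x\in[0,1]$, define
\[
\Phi_{\rho,\rho'}(x):=\sup_{T>0}\ \min\{\langle\rho'_T,z\rangle: z\text{ is a stream and }\langle\rho,z\rangle\ge x\}.
\]
Each minimum is a convex function of $x$, and so is the supremum. They are thus continuous on $(0,1)$.

\begin{theorem}\label{shapes}
Let $\rho^1,\dots,\rho^p$ be evaluations, let $x_1,\dots,x_p\in(0,1)$, and write $\Phi_{ij}:=\Phi_{\rho^i,\rho^j}$.
\begin{enumerate}[(i)]
\item If in some game $\lim_{T\to\infty}v_{\rho^i_T}=x_i$ for all $i$, then $x_j\ge\Phi_{ij}(x_i)$ for all $i,j$.
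\item If $x_j>\Phi_{ij}(x_i)$ whenever $x_j<x_i$, then there are a blind game and a compact game in which $v_{\rho^i_T}=x_i$ for all $i$ and all $T$ large enough.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Lemma \ref{cons} to $\rho^i_t$ and $\rho^j_{tT}$, and rescale the stream. This gives
\[
v_{\rho^j_{tT}}\ge\min\{\langle\rho^j_T,z\rangle:\langle\rho^i,z\rangle\ge v_{\rho^i_t}\}.
\]
Let $t\to\infty$, and take the supremum over $T$.

(ii) Fix $i,j$ with $x_j<x_i$. Then $\rho^j$ is not a dilate of $\rho^i$, since otherwise $\Phi_{ij}(x_i)\ge x_i$. Choose $\eps>0$ such that $x_i+\eps<1$ and $x_j-\eps\ge\Phi_{ij}(x_i+\eps)$. Let $V$ be equal to $x_i+\eps$ on the dilates of $\rho^i$, and to $x_j-\eps$ on the dilates of $\rho^j$. This function is consistent: a constant stream works when $V(\theta)\le V(\theta')$, and the definition of $\Phi_{ij}$ provides a stream in the other case. Theorem \ref{main} (ii) gives a game $\Gamma^{ij}$, in either class, such that $v_{\rho^i_T}\ge x_i$ and $v_{\rho^j_T}\le x_j$ for large $T$.

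Identify $x_i$ with the game with constant payoff $x_i$, and use Lemma \ref{lattice} to form
\[
\max_i\ \min\Big(x_i,\ \min_{j:\,x_j<x_i}\Gamma^{ij}\Big).
\]
Evaluate this game at $\rho^l_T$, with $T$ large. The term $i=l$ has value $x_l$. A term with $x_i\le x_l$ has value at most $x_l$. So does a term with $x_i>x_l$, because it contains $\Gamma^{il}$.
\end{proof}

\begin{corollary}
If the evaluation $\rho'$ is not a dilate of the evaluation $\rho$, there is a blind game in which $v_{\rho_T}$ and $v_{\rho'_T}$ converge to different limits as $T\to\infty$.
\end{corollary}

\begin{proof}
The total variation distance between $\rho$ and $\rho'_T$ is positive and continuous in $T$, and tends to $1$ as $T\to0$ and as $T\to\infty$. It is thus bounded below by some $\eta>0$. With $E:=\{\rho>\rho'_T\}$, the stream $z:=(1+1_E-\int_E\rho)/2$ satisfies $\langle\rho,z\rangle=1/2$ and $\langle\rho'_T,z\rangle\le(1-\eta)/2$. Hence $\Phi_{\rho,\rho'}(1/2)<1/2$, and Theorem \ref{shapes} (ii) applies.
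\end{proof}

\subsection{Finite horizon and discounting}

Theorem \ref{shapes} leaves the case of equality undecided. We now settle it for the two classical criteria. For $x\in(0,1)$, let
\[
f(x):=x(1-x)^{(1-x)/x}.
\]

\begin{theorem}\label{lens}
For $(x,y)\in[0,1]^2$, the following statements are equivalent:
\begin{enumerate}[(a)]
\item In some hidden game, $\lim_{n\to\infty}v_n=x$ and $\lim_{\lambda\to0}v_\lambda=y$.
\item The same holds in some blind game.
\item The same holds in some compact game.
\item Either $(x,y)\in\{(0,0),(1,1)\}$, or $0<x<1$ and $f(x)<y<1-f(1-x)$.
\end{enumerate}
In each of the three classes, the supremum of $|x-y|$ is therefore $\max_{0<x<1}(x-f(x))\approx0.2823$, and it is not attained.
\end{theorem}

\begin{proof}
For $\kappa>0$, write $v^\kappa:=v_\lambda$, where $1-\lambda=e^{-\kappa}$. Among the streams with $Z(n)\ge xn$, the discounted payoff is smallest for the indicator of $((1-x)n,n]$. By Lemma \ref{cons}, in any game and from any initial state or belief,
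\begin{equation}\label{basic}
v^\kappa\ge e^{-\kappa n(1-v_n)}-e^{-\kappa n}.
\end{equation}
For the same reason, $\Phi_{\chi,\psi}(x)=\sup_{h>0}(e^{-h(1-x)}-e^{-h})$. For $0<x<1$, the supremum is attained when $e^{-hx}=1-x$, and it is equal to $xe^{-h(1-x)}=f(x)$. Note also that exchanging the players and replacing $g$ by $1-g$ preserves each class and turns $(x,y)$ into $(1-x,1-y)$.

\medskip
$\boldsymbol{(d)\Rightarrow(a),(b),(c)}$

A constant game covers the case $y=x$. Theorem \ref{shapes} (ii) covers $f(x)<y<x$, and the remaining case follows by symmetry.

\medskip
$\boldsymbol{(a),(b)\textbf{ or }(c)\Rightarrow(d)}$

If $x=1$, then (\ref{basic}) with $\kappa=h/n$ gives $y\ge1-e^{-h}$ for all $h$, so $y=1$. If $0<x<1$, it gives $y\ge f(x)$. By symmetry, it only remains to exclude the case $0<x<1$ and $y=f(x)$. Assume that it occurs, and define $h$ by $e^{-hx}=1-x$.

Let $P:=K$ for a compact game, and $P:=\Delta(K)$ for a hidden game. In both cases the values are those of a stochastic game with observed state in $P$, and they satisfy the Shapley equations (see \cite[Section 3]{Z2}). Let $\eta:=x(1-x)/3$. We first show that there are states $p_n\in P$ such that
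\begin{equation}\label{pn}
v_{\lceil xn\rceil}(p_n)\to1,\qquad v^{h/n}(p_n)\le x+\eta\quad\text{for large }n .
\end{equation}

Let $r:=\lceil xn\rceil$, $s:=n-r$ and $\kappa:=h/n$. Let Player 1 play the optimal Markov strategy given by the Shapley equations of the $n$-stage game, and Player 2 the optimal stationary strategy given by the discounted equation. Denote by $p$ the random state at stage $s+1$, and put $\alpha:=Z(s)/n$ and $\beta:=\E(1-v_r(p))$. The first $s$ stages contribute at least $e^{-\kappa s}(e^{h\alpha}-1)$ to the discounted payoff. Iterating the two Shapley equations $s$ times thus gives
\[
v_n\le\alpha+\frac rn(1-\beta),\qquad
v^\kappa\ge e^{-\kappa s}\big(e^{h\alpha}-1+\E\,v^\kappa(p)\big).
\]
Since $v_n\to x$ and $v^\kappa\to xe^{-h(1-x)}$, we obtain
\begin{equation}\label{two}
x\beta\le\alpha+o(1),\qquad e^{h\alpha}-1+\E\,v^\kappa(p)\le x+o(1).
\end{equation}
On the other hand, (\ref{basic}) at the state $p$ with horizon $r$ yields
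\[
\E\,v^\kappa(p)\ge1-\kappa r\beta-e^{-\kappa r}=x-hx\beta+o(1)\ge x-h\alpha+o(1).
\]
Hence $e^{h\alpha}-1-h\alpha\le o(1)$, and $\alpha\to0$. By (\ref{two}), $\beta\to0$ and $\E\,v^\kappa(p)\le x+o(1)$. So $v_r(p)\to1$ in probability, while the event $\{v^\kappa(p)\le x+\eta\}$ has probability at least $\eta/(x+\eta)+o(1)$ by Markov's inequality. This proves (\ref{pn}).

We now use the finiteness of $K$. The set $P$ can be partitioned into finitely many cells, say $\nu$, on each of which every function $v^\kappa$ varies by at most $\eta$. This is clear for $P=K$. For $P=\Delta(K)$, it holds because all these functions are $1$-Lipschitz for the $\ell^1$ norm. For each $n$, two of the states $p_n,p_{2n},\dots,p_{2^\nu n}$ lie in the same cell. Along a subsequence, they are $p_{n'}$ and $p_{n''}$, with $n'=2^in$, $n''=2^jn$ and $i<j$ fixed. By (\ref{pn}), for large $n$,
\[
v^{h/n'}(p_{n''})\le x+2\eta .
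\]
But (\ref{basic}) at the state $p_{n''}$ with horizon $\lceil xn''\rceil$, together with (\ref{pn}), gives
\[
\liminf v^{h/n'}(p_{n''})\ge1-e^{-hx2^{j-i}}\ge1-(1-x)^2=x+3\eta ,
\]
which is a contradiction.
\end{proof}

\begin{remark}
Inequality (\ref{basic}) holds in every game, so the pair of limits always lies in the closure of the region (d). With countably many states and actions, the boundary is reached. Let a single player choose an integer $N$, and then receive $1$ at the stages $m\in((1-x)N,N]$ and $0$ at the others. Then $v_n\to x$ and $v_\lambda\to f(x)$, and the upper boundary follows by symmetry. For $x=1/2$, this is essentially the classical example with limits $1/2$ and $1/4$ (see \cite{LS} and \cite[Chapter 1]{So}).
\end{remark}

\section{An example}

Compact games and blind games produce the same pairs of limits. In this section we show that they differ when the values oscillate. In particular, the invariance of $V$ cannot be removed from Theorem \ref{main} (ii).

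\begin{theorem}\label{neg}
There is a sequence $(z_m)$ in $\{0,1\}$ such that, in every blind game,
\[
\limsup_{n\to\infty}\Big|v_n-\frac1n\sum_{m=1}^nz_m\Big|\ge\frac14 .
\]
\end{theorem}

By Corollary \ref{dense}, compact games approximate these averages uniformly in $n$, to any accuracy. Since transition probabilities are arbitrary real numbers, one might hope to store $(z_m)$ in their digits. The proof shows that a blind game reads these digits too slowly.

A \emph{read-once branching program} of width $w$ and length $n$ reads signs $\sigma_1,\dots,\sigma_n\in\{+,-\}$ in order. It has $w$ states and a fixed initial state. At step $m$ it updates its state by a map that depends on $m$ and $\sigma_m$, and it accepts according to its final state. Let $\Delta_w(n,\beta)$ be the largest difference, over such programs, between the probabilities of acceptance for independent fair signs and for independent signs equal to $+$ with probability $1/2+\beta$. We use the theorem of Steinberger \cite{Ste}, which sharpens that of Brody and Verbin \cite{BV}: for fixed $w\ge3$,
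\begin{equation}\label{coin}
\Delta_w(n,\beta)\to0\quad\text{when }n\to\infty\text{ and }\beta(\ln n)^{w-2}\to0 .
\end{equation}
The explicit bound is recalled in \cite[proof of Corollary 2.4]{Ag}.

\begin{proof}[Proof of Theorem \ref{neg}]
Fix the sets $K$, $I$ and $J$, with $|K|\ge3$ without loss of generality. Fix also the initial state, the set of transitions that have positive probability, and an integer $h$ such that these probabilities are at least $1/h$. Countably many such classes cover all blind games.

\emph{Step 1. Sensitivity of the values.} Consider two games $(g,q)$ and $(g',q')$ of the class whose entries differ by at most $\eta>0$, where $\beta:=h\eta\le1/2$. Then $q^\pm:=q\pm(q'-q)/(2\beta)$ are transition functions, and
\[
q=\tfrac12q^++\tfrac12q^-,\qquad q'=(\tfrac12+\beta)q^++(\tfrac12-\beta)q^- .
\]
Fix the actions $(i_m,j_m)_{m\le n}$. For each stage $m$ and each sign, draw independently a random map $K\to K$ under which the image of each state $k$ has law $q^\pm(k,i_m,j_m)$. The two state processes are obtained by composing these maps along fair signs and along biased signs, respectively. Given the maps, each event $\{k_m=k\}$ with $m\le n$ is decided by a read-once branching program of width $|K|$ and length $n$. The expected payoffs at stage $m$ therefore differ by at most $\eta+|K|\Delta_{|K|}(n,\beta)$.

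In a blind game, the law of the actions under a pair of strategies does not depend on $(g,q)$. Consequently,
\begin{equation}\label{sens}
|v_m-v'_m|\le\eta+|K|\,\Delta_{|K|}(n,h\eta)\qquad\text{for all }m\le n .
\end{equation}

\emph{Step 2. A random sequence.} Let $(\omega_j)_{j\ge1}$ be independent fair bits, and put $z_m:=\omega_j$ for $10^{j-1}\le m<10^j$. The average of the first $n_j:=10^j-1$ terms is within $1/10$ of $\omega_j$. If a game violates the conclusion of the theorem, there is thus $j_0$ such that
\begin{equation}\label{fit}
|v_{n_j}-\omega_j|\le0.35\qquad\text{for all }j\ge j_0 .
\end{equation}
Fix a class and $j_0$, and take $n=10^l$ and $\eta=l^{-|K|}$. By (\ref{coin}), the right-hand side of (\ref{sens}) is smaller than $0.3$ for large $l$. The class is covered by cubes of side $\eta$ whose number is polynomial in $l$. The games of the class in one cube are compatible, in the sense of (\ref{fit}), with at most one value of $(\omega_{j_0},\dots,\omega_l)$, and each value has probability $2^{-(l-j_0+1)}$. Letting $l\to\infty$, we see that almost surely no game of the class satisfies (\ref{fit}). A countable union over the classes and over $j_0$ completes the proof.
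\end{proof}

\begin{remark}
The proof uses the absence of signals. We do not know whether the analogue of Corollary \ref{dense} holds for hidden games with public signals.
\end{remark}

\end{document}
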